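# The Optimal Rate of Moment Matching on Label Graphs with an Application to Image Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every label graph, how accurately $T$ labelings can match a collection of local moments in the worst case. The answer is an isoperimetric quantity of the graph, and our upper and lower bounds differ by a power of $\log T$ that does not depend on the graph. The optimal rate is attained by herding followed by a procedure that splices the pseudo-samples together. It is $T^{-1+o(1)}$ for bounded degree and treewidth. On pixel grids it is $T^{-1/2+o(1)}$ until $T$ reaches the number of pixels, even for binary segmentation with unary and boundary cues.

## 1. Introduction

Many labeling problems in computer vision begin with local classifiers that report probabilities on the vertices and edges of a graph. Chen, Gelfand, Fowlkes and Welling [3] proposed to integrate such classifiers by herding [22], which represents a global model by a short list of labelings. They proved that the average features of the first $T$ labelings approach the projection of the input onto the marginal polytope at rate $O(1/T)$. This improvement on the Monte Carlo rate $T^{-1/2}$ is a central argument for the method.

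The constant in $O(1/T)$ comes from the perceptron cycling theorem [6] and depends on the model. Later analyses express it through the geometry of the polytope [2, 8]. Harvey and Samadi [9] gave another algorithm whose dependence on the dimension is nearly optimal for arbitrary point sets. None of these results gives an error per feature that beats Monte Carlo uniformly in the size of the graph. Yet an image may have a million pixels, while one can keep only a few thousand labelings.

How many labelings are really needed on a given graph? For general convex hulls in high dimension, $T^{-1/2}$ is optimal [16]. For independent uniform bits on a graph of bounded degree, a constant number of labelings can be exact on every neighborhood [20]. Neither fact answers the question. Local moments can encode long-range dependence, but labelings can also be cut apart and recombined, which causes errors only along the seams.

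We answer the question for every graph, up to logarithmic factors in $T$. A region containing $p$ features can be corrected by changing about $\sqrt{pT}$ of the labelings inside it, and each change is paid for on the boundary of the region. What matters is therefore boundary divided by the square root of volume. We show that the best use of such corrections is achievable and that no other method does better. Planar grids are the critical case, in which the gain over Monte Carlo disappears.

Several ingredients have earlier sources. Our upper bound uses repeated halving, as in thinning [4], and combines labelings as in fusion moves [12]. Its random walk is modeled on discrepancy walks [13] and stochastic localization [5]. The new step is to run a different walk at every site and couple the walks so that few seams form. Our lower bound uses the small-ball method [15] and the Imry–Ma comparison of boundary cost with random volume gain [11], which has counterparts in optimal matching [1] and total variation denoising [10]. To make this comparison on an arbitrary graph, with no dependence on its size, we construct an oblivious routing (compare [18]) using Nash's argument [17] with two measures (compare [7]).

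## 2. Moment Matching on Label Graphs

Let $G=(V,E)$ be a finite simple graph without isolated vertices. The elements of $\Omega=V\cup E$ are called *sites*, and $N=|\Omega|$. A *model* gives each vertex a finite label set and each site at most $d$ features with values in $[0,1]$. A vertex feature depends on the label of that vertex, and an edge feature on the labels of its two endpoints. Every assignment $\mathbf y$ of labels is allowed. Throughout, $d\ge3$ is fixed.

Write $\psi(\mathbf y)$ for the vector of all features and $\mathcal M$ for the convex hull of these vectors. For a target $\mu\in\mathcal M$, the error per site of $T$ labelings is

$$\mathrm{err}(\mathbf y^1,\dots,\mathbf y^T)=\frac1N\Big\|\mu-\frac1T\sum_{t=1}^T\psi(\mathbf y^t)\Big\|_1 .$$

The best guarantee that any algorithm can offer on $G$ is

$$\varepsilon_T(G)=\sup_{\text{models}}\ \sup_{\mu\in\mathcal M}\ \min_{\mathbf y^1,\dots,\mathbf y^T}\mathrm{err}(\mathbf y^1,\dots,\mathbf y^T).$$

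The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$.

### 2.1. Herding on Large Graphs

Given possibly inconsistent moments $\bar\psi$, herding starts at $\mathbf w^0=0$ and iterates

$$\mathbf y^t\in\arg\max_{\mathbf y}\langle \mathbf w^{t-1},\psi(\mathbf y)\rangle,\qquad \mathbf w^t=\mathbf w^{t-1}+\bar\psi-\psi(\mathbf y^t).$$

The target $\mu$ is then the Euclidean projection of $\bar\psi$ onto $\mathcal M$. Following [3], put $\tilde{\mathbf w}^t=\mathbf w^t-t(\bar\psi-\mu)$. Maximization gives $\langle\mathbf w^t,\mu-\psi(\mathbf y^{t+1})\rangle\le0$, and projection gives $\langle\bar\psi-\mu,\mu-\psi(\mathbf y^{t+1})\rangle\ge0$. Thus $\tilde{\mathbf w}^t$ has nonpositive inner product with its next increment, and $\|\tilde{\mathbf w}^T\|_2^2\le dNT$. By Cauchy–Schwarz,

$$\mathrm{err}(\mathbf y^1,\dots,\mathbf y^T)\le d/\sqrt T. \tag{1}$$

This is the baseline that holds on every graph.

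### 2.2. The Optimal Rate

Join each edge site to its two endpoints by *links*. For $A\subseteq\Omega$, let $\partial A$ be the set of links with exactly one end in $A$. Call a nonempty set $U\subseteq\Omega$ *$(a,\tau)$-linked* if

$$|\partial A|\ge a\sqrt{|A\cap U|}\qquad\text{for all }A\subseteq\Omega\text{ with }|A\cap U|\le\tau .$$

For positive integers $\tau$ and $T$, define

$$\Lambda_\tau=\max\{a|U| : U\text{ is }(a,\tau)\text{-linked}\},\qquad \Gamma_T=\max_{1\le\tau\le T}\sqrt\tau\,\Lambda_\tau .$$

**Theorem 1.** *For every graph $G$ and every $T\ge1$,*

$$\frac{c}{\log^2(2T)}\cdot\frac{\Gamma_T}{NT}\ \le\ \varepsilon_T(G)\ \le\ C_d\log^{5/2}(2T)\cdot\frac{\Gamma_T}{NT}.$$

*For any input moments, consistent or not, the upper bound is attained by splicing together the labelings of a herding run of length at most $2T^2$.*

The upper bound is proved in appendix A and the lower bound in appendix B.

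The quantity $\Lambda_\tau$ is nonincreasing in $\tau$. It vanishes for $\tau\ge N$, as one sees by taking $A=\Omega$. The set $\Omega$ is $(1,1)$-linked, and every site of an $(a,1)$-linked set has at least $a$ links. Hence $N\le\Lambda_1\le4N$, and

$$N\le\Gamma_T\le4N\sqrt T,\qquad \Gamma_{kT}\le\sqrt k\,\Gamma_T\quad(k=1,2,\dots). \tag{2}$$

So $\Gamma_T/(NT)$ lies between $1/T$ and $4/\sqrt T$. The theorem also identifies the best possible constant in an $O(1/T)$ guarantee.

**Corollary 2.** *Up to factors polylogarithmic in $N$, the quantity $\sup_T T\varepsilon_T(G)$ equals $\Gamma_N/N$.*

*Proof.* For the lower bound take $T=N$. For the upper bound, Carathéodory's theorem writes $\mu$ as a mixture of at most $dN+1$ labelings with weights $p_i$. Use $\lfloor Tp_i\rfloor$ copies of each. If any labelings remain to be chosen, they form a moment matching problem of length $T'\le dN$. Apply Theorem 1 to it and use $\Gamma_{T'}\le\Gamma_N$. □

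## 3. Application: Image Segmentation

The lower bound in Theorem 1 uses specially chosen features and label sets that grow with $T$. One might hope that ordinary segmentation is easier. Consider binary labels on the four-neighbor pixel grid, with the appearance and boundary features of [3], namely $\mathbb I[y_i=1]$ and $\mathbb I[y_i\ne y_j]$.

**Theorem 3.** *Let $2\le W\le H$, $T\ge1$ and $r=\min(W,\lfloor\sqrt T\rfloor)$. For binary segmentation on the $W\times H$ grid there are consistent marginals for which every list of $T$ segmentations has*

$$\mathrm{err}\ \ge\ \frac{c\,r}{T\log^8(2r)}.$$

*Conversely, all consistent marginals can be matched with error at most $C\,r\log^{5/2}(2T)/T$.*

The proof is in appendix C. On a square image with at least $T$ pixels, no method can guarantee more than a polylogarithmic improvement on Monte Carlo, whatever its running time. By (1), plain herding is optimal up to logarithms in this regime.

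The lower bound concerns the average feature, so it also applies to the worst feature. By continuity it persists, with a smaller $c$, for the marginals of a strictly positive joint distribution.

## 4. Examples

To bound $\Gamma_T$ from above, partition $\Omega$ into parts $A$ of size at most $\tau$. If $U$ is $(a,\tau)$-linked, then $a|A\cap U|\le|\partial A|\sqrt{|A|}$ for each part. Therefore

$$\Lambda_\tau\le\sum_A|\partial A|\sqrt{|A|}. \tag{3}$$

### 4.1. Bounded Treewidth

Suppose $G$ has treewidth $k$ and maximum degree $D$. The graph of sites and links has treewidth at most $\max(k,2)$. In a rooted tree decomposition of it, repeatedly take a lowest bag whose subtree contains more than $\tau$ remaining sites, delete the sites of that bag, and set the rest of the subtree aside. This deletes $O(kN/\tau)$ sites and leaves components of size at most $\tau$. Treat the deleted sites as singleton parts. Then (3) gives $\Gamma_T=O(kDN)$, so

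$$\varepsilon_T(G)\le C_d\,kD\,\log^{5/2}(2T)/T. \tag{4}$$

Neither the size of the graph nor the number of labels appears.

### 4.2. Grids

In a $W\times H$ grid with $2\le W\le H$, every set $S$ of at most $W^2/4$ pixels has at least $\sqrt{|S|}$ outgoing edges. If $S$ contains no complete row or column, it meets at least $2\sqrt{|S|}$ rows and columns, and each supplies such an edge. Otherwise it meets at least $W$ parallel lines and contains at most $W/4$ of them, which gives at least $3W/4$ such edges.

Each edge leaving $A\cap V$ contributes a link to $\partial A$. Hence

$$V\text{ is }(1,\tau)\text{-linked for every }\tau\le W^2/4. \tag{5}$$

The grid has treewidth at most $W$. Together with (2) and section 4.1, this gives $\Gamma_T\asymp N\min(W,\sqrt T)$.

A minor-closed class of unbounded treewidth contains every grid [19]. Combining this with (1), (4) and Theorems 1 and 3 gives a dichotomy.

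**Corollary 4.** *Fix $D\ge4$ and a minor-closed class containing a graph with an edge. The supremum of $\varepsilon_T(G)$ over its members of degree at most $D$ is $T^{-1+o(1)}$ if the class has bounded treewidth, and $T^{-1/2+o(1)}$ otherwise. In the second case binary segmentation already has this rate.*

Every intermediate exponent also occurs. Fix $0<\nu<1/2$. Take a disjoint union of square grids of sides $2,4,\dots,2^J$, where those of side $2^j$ hold a fraction $\asymp2^{j(2\nu-1)}$ of the vertices. For $T\le4^{J-1}$, applying (5) to the grids of the least side that is at least $2\sqrt T$ gives $\Gamma_T\gtrsim NT^\nu$. For the reverse bound apply (3), keeping grids with at most $\tau$ sites whole and splitting the others into singletons. The rate in this range is $T^{\nu-1}$, up to logarithms.

### 4.3. Splicing Is Necessary

Take the model of appendix B for the grid of side $\lceil2\sqrt T\rceil$, with $U=V$, $a=1$ and $\tau=T$ large. Keep its vertex features, but connect the vertices as a chain, with all boundary probabilities equal to zero. Every joint distribution with these moments is supported on constant labelings.

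For constant labelings the variation term in Lemma 8 vanishes. Any $T$ of them therefore have error at least $c/(\sqrt T\log^2T)$. By (4), unrestricted labelings achieve $O(\log^{5/2}(2T)/T)$. An optimal list must thus contain labelings that have probability zero under every joint distribution with the given moments.

## 5. Conclusion

One isoperimetric quantity determines how well a short list of labelings can represent local moments on a graph. On thin graphs, splicing nearly achieves the rate $1/T$ uniformly in the size of the model. On large images the Monte Carlo exponent is optimal.

These results concern worst-case moments, average error and a prescribed $T$. The upper bound uses exact maximization and a decomposition of the graph, and we make no claim about its running time on general graphs. The exact powers of $\log T$ remain open.

## A. Proof of the Upper Bound

For a scalar or vector field $x$ on $\Omega$, write $\mathrm{TV}(x)=\sum_{\text{links }\alpha\beta}\|x(\alpha)-x(\beta)\|_1$. We first decompose the graph.

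**Lemma 5.** *For integers $\tau,m\ge1$ there are sets $U_j\subseteq B_j\subseteq\Omega$, $j=1,\dots,J$, such that:*

1. *at most $N/m$ sites lie outside $\bigcup_jU_j$;*
2. *$B_i\cap U_j=\emptyset$ for $i<j$;*
3. *$\sum_{j:\alpha\in B_j}|U_j|\le4\tau$ for each site $\alpha$;*
4. *$\sum_j|\partial B_j|\sqrt{|U_j|}\le3\Lambda_\tau(1+\log m)$.*

*Proof.* Start with $R_1=\Omega$. While $|R_j|>N/m$, the definition of $\Lambda_\tau$ provides a set $A_j$ such that $U_j=A_j\cap R_j$ satisfies

$$1\le|U_j|\le\tau,\qquad |\partial A_j|\le\Lambda_\tau\sqrt{|U_j|}/|R_j|.$$

Put $R_{j+1}=R_j\setminus U_j$. Then $A_i\cap U_j=\emptyset$ for $i<j$. Since $|U_j|/|R_j|\le\log(|R_j|/|R_{j+1}|)$ for $j<J$,

$$\sum_j|\partial A_j|\sqrt{|U_j|}\le\Lambda_\tau(1+\log m).$$

Group the indices by the value of $\lfloor\log_2|U_j|\rfloor$. Obtain $B_j$ from $A_j$ by removing all earlier sets $A_i$ of its group. Then $U_j\subseteq B_j$, and properties 1 and 2 hold.

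The sets $B_j$ in one group are disjoint, so summing a geometric series gives property 3. A link lies in at most two of their boundaries, and only if it lies in $\partial A_i$ for some $i$ in the group. Within a group $\sqrt{|U_j|}$ varies by a factor of at most $\sqrt2$. Property 4 follows because $2\sqrt2<3$. □

The next lemma is a discrepancy bound in which the coloring may vary from site to site.

**Lemma 6.** *Given vectors $\delta_{\alpha l}\in[-1,1]^m$ for $\alpha\in\Omega$ and $l\le d$, there is $\sigma:\Omega\to\{0,1\}^m$ with*

$$\sum_{\alpha,l}\big|\langle\delta_{\alpha l},\sigma(\alpha)-\tfrac12\mathbf 1\rangle\big|+\mathrm{TV}(\sigma)\le C_d\,\Gamma_m\log^{5/2}(2m).$$

*Proof.* Set

$$\gamma^2=\frac1{4\log(2m)},\qquad\kappa=\frac{\gamma^2}{16},\qquad\tau_k=m(1-\kappa/2)^k .$$

Let $K=O(\log^2(2m))$ be the first index with $\tau_K<1$. We define random fields $x^k:\Omega\to[0,1]^m$, starting from $x^0\equiv\frac12\mathbf 1$.

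*The walk.* At step $k<K$, write $x=x^k$ and $s(\alpha)=x(\alpha)\circ(\mathbf 1-x(\alpha))$, where $\circ$ is the coordinatewise product. Take the sets of Lemma 5 for $\lfloor\tau_k\rfloor$ and $m$. These sets are not random. Let $\Pi_j$ be the orthogonal projection onto the span of

$$\{s(\alpha)\circ\delta_{\alpha l}:\alpha\in U_j,\ l\le d\}.$$

Its rank is at most $d|U_j|$. Define

$$M_\alpha=\prod_{j:\alpha\in B_j}(I-\Pi_j),$$

with $j$ increasing from left to right. Draw a fresh standard Gaussian vector $g\in\mathbb R^m$, common to all sites. Let $z(\alpha)$ be $\gamma M_\alpha g$ with each coordinate clipped to $[-1,1]$, and set

$$x^{k+1}(\alpha)=x(\alpha)+s(\alpha)\circ z(\alpha).$$

For $|z|\le1$, the scalar map $x\mapsto x+x(1-x)z$ is nondecreasing on $[0,1]$ and fixes both endpoints. Thus the walk stays in the cube.

*Progress.* Let $Q^k(\alpha)=\sum_t\sqrt{s_t(\alpha)}$ at step $k$. In one coordinate, the step multiplies $s$ by $p+q$, where $p=1-sz^2$ and $q=(1-2x)z$. Since $|q|\le p\le1$ and $(1-2x)^2=1-4s$,

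$$\Big(\frac{\sqrt{p+q}+\sqrt{p-q}}2\Big)^2=\frac{p+\sqrt{p^2-q^2}}2\le p-\frac{q^2}4=1-\frac{z^2}4 .$$

Given the past, $z$ is symmetric. So the conditional mean of the new $\sqrt s$ is at most $(1-\mathbb Ez^2/8)\sqrt s$.

Let $\rho_t$ be the norm of row $t$ of $M_\alpha$. This matrix is a contraction. By property 3 it is the identity on a subspace of codimension at most $4d\tau_k$. Hence $\rho_t\le1$ and $\sum_t(1-\rho_t^2)\le4d\tau_k$.

The inequalities $\min(u^2,1)\ge u^2-u^4/4$ and $\gamma^2<2/3$ give $\mathbb Ez_t^2\ge\gamma^2\rho_t^2/2$, conditionally on the past. Using $\sqrt{s_t}\le\frac12$, we obtain

$$\mathbb E[Q^{k+1}(\alpha)\mid x^k]\le\sum_t\sqrt{s_t}\,(1-\kappa\rho_t^2)\le(1-\kappa)Q^k(\alpha)+2\kappa d\tau_k .$$

By induction,

$$\mathbb EQ^k(\alpha)\le4d\tau_k\qquad(0\le k\le K). \tag{6}$$

*Seams.* Fix a link $\alpha\beta$. Telescoping the two products of contractions gives

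$$\|M_\alpha-M_\beta\|_F\le b_{\alpha\beta}:=\sum_{j:\,\alpha\beta\in\partial B_j}\sqrt{d|U_j|}.$$

Suppose first that both sites were updated with $z(\alpha)$. By monotonicity, their order in each coordinate would be preserved. Since $z(\alpha)$ has conditional mean zero, their expected $\ell_1$ distance would not change.

Using $z(\beta)$ at $\beta$ instead adds at most

$$\|s(\beta)\circ(z(\alpha)-z(\beta))\|_1\le\gamma\sqrt{Q^k(\beta)}\,\|(M_\alpha-M_\beta)g\|_2 .$$

By (6), its mean is at most $2\gamma\sqrt{d\tau_k}\,b_{\alpha\beta}$. Now sum over links, using property 4 and $\sqrt{\tau_k}\,\Lambda_{\lfloor\tau_k\rfloor}\le\sqrt2\,\Gamma_m$. One step increases the expected variation by at most $9d\gamma\Gamma_m(1+\log m)$. Therefore

$$\mathbb E\,\mathrm{TV}(x^K)\le C_d\,\Gamma_m\log^{5/2}(2m). \tag{7}$$

*Moments.* If $\alpha\in U_j$, property 2 shows that the leftmost factor of $M_\alpha$ is $I-\Pi_j$. Hence $\langle\delta_{\alpha l},s(\alpha)\circ M_\alpha g\rangle=0$, and $\langle\delta_{\alpha l},x(\alpha)\rangle$ changes only through clipping. Its expected absolute change is at most

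$$m\int_1^\infty2e^{-u^2/(2\gamma^2)}\,du\le2m\gamma^2(2m)^{-2}\le1 .$$

At each of the remaining sites, of which there are at most $N/m$, the change is at most $m$. Summing over steps gives

$$\mathbb E\sum_{\alpha,l}\big|\langle\delta_{\alpha l},x^K(\alpha)-\tfrac12\mathbf 1\rangle\big|\le2dNK. \tag{8}$$

*Rounding.* Draw independent uniform $\xi_1,\dots,\xi_m\in[0,1]$ and put $\sigma_t(\alpha)=\mathbb I[\xi_t<x^K_t(\alpha)]$. This preserves the expected variation. By independence over $t$ and (6),

$$\mathbb E|\langle\delta_{\alpha l},\sigma(\alpha)-x^K(\alpha)\rangle|\le\sqrt{\mathbb EQ^K(\alpha)}\le2\sqrt d .$$

Combining this with (7), (8) and $N\le\Gamma_m$ proves the bound in expectation, and hence for some outcome. □

*Proof of the upper bound in Theorem 1.* Arrange any $2m$ labelings in pairs $(\mathbf y^{t,0},\mathbf y^{t,1})$, $t\le m$. Apply Lemma 6 with

$$\delta_{\alpha l}(t)=\psi_{\alpha l}(\mathbf y^{t,1})-\psi_{\alpha l}(\mathbf y^{t,0}).$$

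Splice pair $t$ into one labeling by giving vertex $v$ its label in $\mathbf y^{t,\sigma_t(v)}$.

Feature $(\alpha,l)$ of the result equals $\psi_{\alpha l}(\mathbf y^{t,0})+\sigma_t(\alpha)\delta_{\alpha l}(t)$, unless $\alpha$ is an edge and $\sigma_t$ differs across one of its links. In that case it is off by at most 1, and there are at most $\mathrm{TV}(\sigma)$ such pairs $(\alpha,t)$. So passing from $2m$ labelings to $m$ adds at most

$$C_d\,\Gamma_m\log^{5/2}(2m)/(Nm)$$

to the error.

Choose $n$ with $T\le2^n<2T$ and run herding for $2^nT$ steps. By (1) and (2), its error is at most $d/T\le d\,\Gamma_T/(NT)$. Now halve $n$ times. By (2), the step with $m=2^jT$ costs at most

$$2^{-j/2}(j+1)^{5/2}\cdot C_d\,\Gamma_T\log^{5/2}(2T)/(NT).$$

The sum over $j$ converges. □

## B. Proof of the Lower Bound

In the next two lemmas, $U$ is $(a,\tau)$-linked, $\tau\ge2$ and $N\le a\sqrt\tau\,|U|$. Put $L=800\log\tau$. For a scalar or vector field $f$ on $\Omega$, define

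$$\mathrm{pen}(f)=\frac{\mathrm{TV}(f)}a+\frac1{\sqrt\tau}\sum_{\alpha\in U}\|f(\alpha)\|_1 .$$

The first lemma says that a field cannot correlate with random signs without paying for it in this penalty.

**Lemma 7.** *For fixed $b_\alpha\in[0,1]$ and independent uniform signs $\epsilon_\alpha$,*

$$\mathbb E\max_{u\in[0,1]^\Omega}\Big[\sum_{\alpha\in U}\epsilon_\alpha b_\alpha u(\alpha)-L\,\mathrm{pen}(u)\Big]\le|U|\tau^{-3}.$$

*Proof.* We may discard components that do not meet $U$. Form a network whose arcs are the links, with capacity $\chi_e=1/a$, together with an arc of capacity $\chi_e=1/\sqrt\tau$ from each site of $U$ to a new ground node. All functions vanish at the ground. Orient the arcs arbitrarily and let $\nabla_ef$ be the difference of $f$ along $e$. Then $\mathrm{pen}(f)=\sum_e\chi_e|\nabla_ef|$.

Every $A\subseteq\Omega$ satisfies $\mathrm{pen}(\mathbf 1_A)\ge\sqrt{|A\cap U|}$. The links give this when $|A\cap U|\le\tau$, and the ground arcs give it otherwise. Integrating over level sets and using Minkowski's inequality yields

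$$\|f\|_{\ell_2(U)}\le\mathrm{pen}(f)\qquad(f\ge0). \tag{9}$$

*A trace bound.* Fix a strictly positive probability vector $w$ on the arcs, and consider the energy

$$\mathcal E(f)=\sum_e\frac{\chi_e^2}{w_e}(\nabla_ef)^2 .$$

The harmonic extension of a function $f$ on $U$ has energy $f^\top\Delta f$, where $\Delta$ is the Schur complement onto $U$ of the grounded Laplacian. The matrix $\Delta$ is positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Hence $e^{-t\Delta}$ is symmetric and substochastic.

For $\alpha\in U$, let $f_\alpha$ be the harmonic extension of $e^{-t\Delta}\mathbf 1_\alpha$. It is nonnegative and has sum at most 1 over $U$. By the maximum principle, $\sum_\alpha f_\alpha\le1$ everywhere.

Put $q_\alpha=\|f_\alpha\|_{\ell_2(U)}^2$ and $g=(f_\alpha-q_\alpha/4)_+$. Since $g^2\ge f_\alpha^2-q_\alpha f_\alpha/2$, we have $\|g\|_{\ell_2(U)}^2\ge q_\alpha/2$. Let

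$$S_\alpha=\sum_{e=\beta\beta'}w_e\big(f_\alpha(\beta)+f_\alpha(\beta')\big).$$

The arcs with $\nabla_eg\ne0$ have total $w$-weight at most $4S_\alpha/q_\alpha$. By (9) and Cauchy–Schwarz,

$$q_\alpha/2\le\mathrm{pen}(g)^2\le(4S_\alpha/q_\alpha)\,\mathcal E(f_\alpha).$$

Thus $q_\alpha\le\sqrt{8S_\alpha\mathcal E(f_\alpha)}$.

Let $\theta(t)=\sum_\alpha q_\alpha=\operatorname{tr}e^{-2t\Delta}$. We have $\sum_\alpha S_\alpha\le2$ and $\sum_\alpha\mathcal E(f_\alpha)=-\theta'/2$. A second use of Cauchy–Schwarz gives $\theta^2\le-8\theta'$. Hence $\theta(t)\le\min(|U|,8/t)$.

Set $\lambda=|U|\tau^{-20}$. Splitting the following integral at $8/|U|$ and $8/\lambda$ gives

$$\operatorname{tr}(\Delta+\lambda I)^{-1}=2\int_0^\infty e^{-2\lambda t}\theta(t)\,dt\le17+320\log\tau\le350\log\tau. \tag{10}$$

*A routing.* Consider families $(F_\alpha,r_\alpha)_{\alpha\in U}$, with $F_\alpha$ a function on arcs and $r_\alpha$ a function on $U$, that satisfy

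$$u(\alpha)=\sum_eF_\alpha(e)\nabla_eu+\sum_{\beta\in U}r_\alpha(\beta)u(\beta)\qquad\text{for all }u. \tag{11}$$

These families form an affine space that does not depend on $w$. Give each the cost

$$\sum_ew_e\sum_\alpha\frac{F_\alpha(e)^2}{\chi_e^2}+\frac1\lambda\sum_\alpha\|r_\alpha\|_2^2 .$$

For strictly positive $w$, let $\phi_\alpha$ be the harmonic extension of $(\Delta+\lambda I)^{-1}\mathbf 1_\alpha$. The choice

$$F_\alpha(e)=\chi_e^2\,\nabla_e\phi_\alpha/w_e,\qquad r_\alpha=\lambda\,\phi_\alpha|_U$$

satisfies (11), and its cost is the trace in (10). For an arbitrary probability vector $w$, use the family constructed for the average of $w$ and the uniform vector. Its cost under $w$ is at most $700\log\tau$.

The cost is continuous, convex in the family, and affine in $w$, which ranges over a compact simplex. The minimax theorem [21] therefore allows the infimum and maximum to be exchanged. We obtain a single family satisfying (11) with

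$$\sum_\alpha F_\alpha(e)^2\le L\chi_e^2\quad\text{for every }e,\qquad\sum_\alpha\|r_\alpha\|_2^2\le L\lambda .$$

*Random signs.* Put $F=\sum_\alpha\epsilon_\alpha b_\alpha F_\alpha$ and $r=\sum_\alpha\epsilon_\alpha b_\alpha r_\alpha$. By (11), the maximum in the lemma is at most

$$\sum_e(|F(e)|-L\chi_e)_++\|r\|_1 .$$

Hoeffding's inequality gives $\Pr(|F(e)|>x\chi_e)\le2e^{-x^2/(2L)}$, so term $e$ has mean at most $2e^{-L/2}\chi_e$. Moreover,

$$\sum_e\chi_e\le2N/a+|U|\le3\sqrt\tau\,|U|,\qquad\mathbb E\|r\|_1\le\sqrt{|U|L\lambda}.$$

The total is at most $|U|\,(6\tau^{-399}+\sqrt L\,\tau^{-10})\le|U|\tau^{-3}$. □

We next show that an integer field cannot both vary slowly and pass a random linear test at every site of $U$.

**Lemma 8.** *Let $m$ be an integer with $1\le m\le\tau/(36L)^2$. Let $\mathcal H$ be a distribution on $\{0,1\}^m$ with four-wise independent fair coordinates. There are vectors $h_\alpha$, $\alpha\in U$, in the support of $\mathcal H$ such that every $n:\Omega\to\mathbb Z_{\ge0}^m$ satisfies*

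$$a\sum_{\alpha\in U}\big|\langle h_\alpha,n(\alpha)-\tfrac12\mathbf 1\rangle\big|+\mathrm{TV}(n)\ge\frac{a\sqrt m\,|U|}{112L}. \tag{12}$$

*Proof.* Truncating all coordinates of $n$ at $m$ does not increase its variation. If truncation changes one of the inner products, that inner product decreases and stays positive. So it suffices to consider fields with entries in $\{0,\dots,m\}$.

For a vector $v\in\mathbb Z_{\ge0}^m$ and $h\sim\mathcal H$, put

$$x=v-\tfrac12\mathbf 1,\qquad X=\langle h,x\rangle,\qquad\varphi(v)=\mathbb E|X|.$$

The variable $Y=X-\mathbb EX$ has variance $\|x\|_2^2/4\ge m/16$. Four-wise independence gives $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality, $\mathbb E|Y|\ge\sqrt{\mathbb EY^2/3}$. Since $\varphi(v)\ge\frac12\mathbb E|Y|$ and $\varphi(v)\ge|\mathbb EX|=\frac12|\langle\mathbf 1,x\rangle|$, we get

$$\varphi(v)\ge\frac{\sqrt m}{14},\qquad\|v\|_1\le\frac m2+2\varphi(v)\le9\sqrt m\,\varphi(v). \tag{13}$$

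Draw the $h_\alpha$ independently from $\mathcal H$. Write $X_\alpha(n)=\langle h_\alpha,n(\alpha)-\frac12\mathbf 1\rangle$ and

$$Z=\max_n\Big[\sum_{\alpha\in U}\big(\varphi(n(\alpha))-|X_\alpha(n)|\big)-2L\,\mathrm{pen}(n)\Big].$$

Symmetrization with an independent copy of $(h_\alpha)$ gives

$$\mathbb EZ\le2\,\mathbb E\max_n\Big[\sum_\alpha\epsilon_\alpha|X_\alpha(n)|-L\,\mathrm{pen}(n)\Big].$$

The absolute values can be removed one at a time without decreasing this expectation. This is the usual contraction argument: for any functions $R,X$ on a finite set,

$$\max(R+|X|)+\max(R-|X|)\le\max_{n,n'}\big[R(n)+R(n')+|X(n)-X(n')|\big]=\max(R+X)+\max(R-X).$$

After their removal, the terms $-\frac12\epsilon_\alpha\langle h_\alpha,\mathbf 1\rangle$ do not depend on $n$ and have mean zero. The remaining maximum separates over the $m$ coordinates of $n$. Each coordinate is $m$ times a field in $[0,1]^\Omega$. Lemma 7, applied conditionally on $(h_\alpha)$, gives

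$$\mathbb EZ\le2m^2|U|\tau^{-3}\le2|U|/\tau .$$

Fix vectors $h_\alpha$ with $Z\le2|U|/\tau$. By (13), every $n$ satisfies

$$\sum_\alpha|X_\alpha(n)|+\frac{2L}a\mathrm{TV}(n)\ \ge\ \Big(1-18L\sqrt{m/\tau}\Big)\sum_\alpha\varphi(n(\alpha))-Z\ \ge\ \frac{\sqrt m\,|U|}{28}-\frac{2|U|}\tau .$$

The hypothesis on $m$ forces $\tau\ge112$, so the right side is at least $\sqrt m\,|U|/56$. Multiplying by $a/(2L)$ proves (12). □

*Proof of the lower bound in Theorem 1.* Choose $\tau\le T$ and an $(a,\tau)$-linked set $U$ with $\Gamma_T=a\sqrt\tau\,|U|$. By (2), $N\le a\sqrt\tau\,|U|$. Let $v(\alpha)=\alpha$ for a vertex site, and let $v(\alpha)$ be a fixed endpoint for an edge site.

If $\tau$ is below a sufficiently large absolute constant, then $\Gamma_T=O(N)$. Use binary labels and the feature $\mathbb I[y_{v(\alpha)}=1]$ at each site, with target $1/(2T)$. Every feature has error at least $1/(2T)$, which suffices.

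Otherwise let $m=\lfloor\tau/(36L)^2\rfloor\ge1$, and take the vectors $h_\alpha$ of Lemma 8 for the uniform distribution. Use the labels $\{0,1,\dots,m\}$ and set $h_\alpha(0)=0$. Give every edge $uv$ the feature $\mathbb I[y_u\ne y_v]$. For each $\alpha\in U$, add the feature $h_\alpha(y_{v(\alpha)})$ as follows.

- If $a\le2$, place it at the site $\alpha$.
- If $a>2$, then $U$ consists of vertices of degree at least $a$. Place a copy on every edge incident to $\alpha$.

No site receives more than three features. Let $\mu$ be the moments of the distribution in which all vertices share one label, where each label $i\ge1$ has probability $1/(2T)$ and label 0 has the remaining probability.

Given any $T$ labelings, put $n_i(\alpha)=\#\{t:y^t_{v(\alpha)}=i\}$ for $1\le i\le m$. The disagreement features have target zero, so they contribute at least $\mathrm{TV}(n)/2$ to $NT\cdot\mathrm{err}$. Each copy of the feature for $\alpha$ contributes $|\langle h_\alpha,n(\alpha)-\frac12\mathbf 1\rangle|$. In both cases $NT\cdot\mathrm{err}$ is at least half the left side of (12). Hence

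$$NT\cdot\mathrm{err}\ge\frac{a\sqrt m\,|U|}{224L}\ge\frac{c\,\Gamma_T}{\log^2\tau}.\qquad\square$$

## C. Proof of Theorem 3

The upper bound follows from Theorem 1 and section 4.2. For the lower bound with $r$ below an absolute constant, give the all-ones labeling probability $1/(2T)$ and the all-zeros labeling the rest. Every unary feature then has error at least $1/(2T)$. We may therefore assume that $r$ is large. We will simulate the model of appendix B by circuits drawn on the pixels.

*Circuits.* A *penalty* is a nonnegative integer-valued function of the pixels that is an affine combination of the segmentation features. For adjacent pixels $x,y$, the penalties $\mathbb I[x\ne y]$ and $1-\mathbb I[x\ne y]$ enforce a wire and a NOT gate. The product $xy=(x+y-\mathbb I[x\ne y])/2$ is also affine in the features. On a $2\times2$ square with pixels $x',x,y,z$ in cyclic order,

$$xy-2yz-2x'z+3z+3\,\mathbb I[x\ne x']$$

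is a penalty. It vanishes exactly when $x'=x$ and $z=xy$, so it enforces an AND gate. Two wires can cross through a planar circuit of constant size [14].

Consequently a circuit with $S$ inputs and gates fits in a square of side $O(S)$. Give each signal a horizontal track and each gate input a vertical track, at constant spacing. Join each vertical track to the signal it reads, put each gate where its input tracks meet its output track, and use crossover circuits at the other crossings. With one more vertical track per input, the input bits appear at prescribed positions on all four sides of the square.

Each input has an assignment of the pixels for which all penalties vanish. In every such assignment the four sides agree and the output is correct. Each feature occurs in a bounded number of penalties, with bounded coefficients.

*The tests.* For $m=2^b-1$, identify $\{0,\dots,m\}$ with the field $\mathbb F_{2^b}$. Choose a uniformly random polynomial $p$ of degree at most three. Let $h(i)$ be the first bit of $p(i)$ for $i\ne0$, and let $h(0)=0$. The bits $h(1),\dots,h(m)$ are fair and four-wise independent. Each such function $h$ has a circuit of size $O(b^2)$.

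*The target.* Place at least $WH/(4r^2)$ disjoint $r\times r$ blocks in the image. In each block, place a $k\times k$ array of square cells of side $C\lceil\log r\rceil^2$, where $k\asymp r/\log^2r$. We will apply Lemma 8 to the $k\times k$ grid of cells, with $U$ its vertex set, $a=1$ and $\tau=\lfloor k^2/4\rfloor$. Its hypotheses hold by (5), because this grid has at most $3k^2$ sites and $r$ is large.

Let $m$ be the largest number of the form $2^b-1$ that the lemma allows. Then

$$\sqrt m\ge ck/\log r,\qquad b\le2\log_2r,\qquad m\le T.$$

Take the functions $h_v$ that the lemma provides from the polynomial family. In every block, draw the circuit for $h_v$ in cell $v$, and wire together the corresponding input bits of adjacent cells.

For each $i\in\{0,\dots,m\}$, fix a segmentation with zero penalty in which all cells have input $i$. Give these segmentations probability $1/(2T)$ each for $i\ge1$, and give the remaining probability to $i=0$. Let $\mu$ be the resulting marginals.

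*The error.* Given any $T$ segmentations, put $\mathcal D=\|\sum_t\psi(\mathbf y^t)-T\mu\|_1$. The sum of all penalties is affine in $\psi$, has bounded coefficients on the features, and vanishes at $\mu$. So the $T$ segmentations violate at most $C\mathcal D$ penalties in total.

In each block, let $n_i(v)$ count the segmentations in which the left side of cell $v$ reads $i$. Extend $n$ to the edge sites of the grid of cells by copying one endpoint. The quantity $|\langle h_v,n(v)-\frac12\mathbf 1\rangle|$ is at most the contribution to $\mathcal D$ of the output pixel of $v$, plus the number of segmentations with a violation in cell $v$. Adjacent cells can read different inputs only if there is a violation in one of them or in the wires between them.

Each violation is counted a bounded number of times. The left side of (12), summed over all blocks, is therefore at most $C\mathcal D$. It follows that

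$$\mathcal D\ \ge\ c\,\frac{WH}{r^2}\cdot\frac{\sqrt m\,k^2}{\log r}\ \ge\ \frac{c\,WH\,r}{\log^8r}.$$

Dividing by $NT\le3WHT$ completes the proof. □
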